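# On the Shape of the Stability Region of Differential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential temporal difference (TD) learning has a hyperparameter $\eta$, the ratio between its two learning rates. With a global clock, the values of $\eta$ that make the associated ODE stable form a finite union of open intervals, the first of which starts at $0$. Antrobius and Zhang (2026) proved this and gave an example with two intervals. We show that their description cannot be refined: every such union is exactly the stability region of some tabular problem. We also determine, to first order, how many states this takes. Any union of $k$ intervals is realized with $2k+O(k^{1/2+\varepsilon})$ states, wherever its endpoints lie, while a known bound from control theory requires $2k-1$. Hence the largest number of intervals possible with at most $n$ states is asymptotic to $n/2$. In our examples the algorithm converges almost surely inside the prescribed set. Outside its closure, it diverges almost surely from almost every initialization.

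## 1 Introduction

Differential TD (Wan et al., 2021) is a basic off-policy evaluation algorithm in average-reward reinforcement learning (RL). It learns a value function at rate $\alpha_t$ and the average reward at rate $\eta\alpha_t$. Wan et al. (2021) prove convergence for every $\eta>0$ when suitable learning rates are indexed by state visit counts, that is, by a local clock. Implementations usually index them by the time step, a global clock, and then the choice of $\eta$ matters.

Two recent works study this choice. Blaser et al. (2026) show that all sufficiently small $\eta$ are safe. Antrobius and Zhang (2026) show that the set $\Pi$ of values with a stable ODE is a finite union of open intervals. They also construct a 25-state problem with $\Pi=(0,1/550)\cup(3/550,\infty)$.

Their general theorem allows far more than their example exhibits. The example has one unstable window, and all large $\eta$ are safe. One might hope that Markov structure always forces something this simple, so that a few trial values of $\eta$ would reveal the whole region. Which sets can actually occur as $\Pi$, and how large must the problem be to produce them?

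We answer both questions. Let $U$ be any union of $k$ disjoint open intervals in $(0,\infty)$, the first starting at $0$. Let $n(U)$ be the least number of states of a problem with $\Pi=U$. We prove that $n(U)$ is finite and that, for every $\varepsilon>0$,
$$2k-1\;\le\; n(U)\;\le\; 2k+C_\varepsilon k^{1/2+\varepsilon}.$$
The constant does not depend on the endpoints, and the endpoints are matched exactly. The lower bound holds for all single-input single-output linear feedback systems (Bu et al., 2019). Our contribution is the upper bound. It says that, to first order, the sign and normalization constraints of a Markov decision process (MDP) give no protection at all.

We also obtain an exact result for positive rank-one perturbations of singular $M$-matrices. There, every unbounded $U$ is realized in dimension $2k-1$, and in no smaller dimension.

## 2 Background

Consider a finite MDP with $n$ states, a target policy $\pi$, and a behavior policy $\mu$ that covers $\pi$. We assume that both policies induce irreducible chains. Let $P_\pi$ be the target transition matrix, $d_\mu>0$ the stationary distribution of the behavior chain, and $D_\mu\doteq\operatorname{diag}(d_\mu)$. We write $e$ for the all-one vector and $e_s$ for the standard basis vectors.

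Along a trajectory generated by $\mu$, *differential TD with a global clock* performs the updates
$$\begin{aligned}
\delta_t&=R_{t+1}-\hat J_t+v_t(S_{t+1})-v_t(S_t),\\
v_{t+1}&=v_t+\alpha_t\rho_t\delta_t e_{S_t},\qquad
\hat J_{t+1}=\hat J_t+\eta\alpha_t\rho_t\delta_t,
\end{aligned}$$
where $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$. The homogeneous part of its mean ODE is $\dot x=-A_\eta x$ (Blaser et al., 2026), with
$$A_\eta\doteq D_\mu(I-P_\pi+\eta ee^\top).$$
A matrix is *positive stable* if its spectrum lies in the open right half plane. The *stability region* is $\Pi\doteq\{\eta>0: A_\eta\text{ is positive stable}\}$.

**Definition 2.1.** A set $U$ is *admissible with $k$ intervals* if $U=\bigcup_{j=1}^k(\eta_j^-,\eta_j^+)$, where
$$0=\eta_1^-<\eta_1^+\le\eta_2^-<\eta_2^+\le\dots\le\eta_k^-<\eta_k^+\le\infty.$$

Neighboring intervals may share an endpoint, and $U$ may be bounded.

## 3 What Determines the Stability Region?

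This section reduces the problem to placing the zeros of one rational function. We use the rank-one viewpoint of Blaser et al. (2026) and Antrobius and Zhang (2026), in slightly greater generality.

A *Laplacian* is a real matrix $L$ with $Le=0$ and nonpositive off-diagonal entries. We call $-L(j,l)$ the *rate* from $j$ to $l$, and $L(j,j)$ the *exit rate* of $j$.

**Definition 3.1.** A *system* is a triple $(L,d,u)$, where $L$ is an $n\times n$ Laplacian whose zero eigenvalue is algebraically simple, $d>0$, and $u\ge0$ is nonzero. We call $u(j)$ the *mass* of state $j$. The stability region of the system is the set of $\eta>0$ for which $L+\eta du^\top$ is positive stable.

Differential TD corresponds to $(D_\mu(I-P_\pi),d_\mu,e)$, so all its masses equal one. For any system, define
$$\chi(z)\doteq\det(zI+L),\qquad G(z)\doteq u^\top(zI+L)^{-1}d,$$
$$F(z)\doteq\frac z2\big(G(z)-G(-z)\big),\qquad \Theta(\omega)\doteq-\operatorname{Re}G(i\omega).$$
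The matrix determinant lemma gives
$$\det(zI+L+\eta du^\top)=\chi(z)\big(1+\eta G(z)\big),\tag{1}$$
and for $\omega>0$ we have
$$G(i\omega)=-\Theta(\omega)-iF(i\omega)/\omega.\tag{2}$$

By Gershgorin's theorem, the nonzero roots of $\chi$ have negative real part. As $z\to0$, the matrix $z(zI+L)^{-1}$ tends to $e\xi^\top$ for a probability vector $\xi$. So $G$ has a simple pole at $0$ with residue $F(0)$, and
$$F(0)=(u^\top e)(\xi^\top d)>0,\qquad F(\infty)=u^\top d>0.\tag{3}$$
Thus $0$ is never a root of (1) for $\eta>0$. For small $\eta$, the root near $0$ is $-\eta F(0)+O(\eta^2)$, so the system is stable. Finally, $i\omega$ with $\omega>0$ is a root of (1) exactly when $F(i\omega)=0$ and $\Theta(\omega)=1/\eta$.

The next bound is essentially that of Bu et al. (2019). We include the short proof for our setting.

**Lemma 3.2.** The stability region of an $n$-state system is admissible, and its number of intervals $k$ satisfies $n\ge2k-1$.

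*Proof.* Write $G(z)=p(z)/(z\chi_1(z))$ with $\deg p,\deg\chi_1\le n-1$. The numerator $p(z)\chi_1(-z)+p(-z)\chi_1(z)$ of $F$ is even and nonzero, and has degree at most $2n-2$. So $F$ has at most $n-1$ zeros on the positive imaginary axis, counted with multiplicity. Each positive boundary point of the region yields such a zero, and different boundary points yield different zeros. The region is open and contains all small $\eta$, so it is admissible.

Consider one of the $k-1$ gaps between intervals. If it has positive length, its endpoints yield two zeros. If it is a single point, its zero $i\omega$ is multiple. Otherwise (2) would give $\operatorname{Re}G'(i\omega)\ne0$, and the local root $G^{-1}(-1/\eta)$ would cross the imaginary axis, making one side of the gap unstable. Hence $2(k-1)\le n-1$. ∎

Conversely, a monotonicity condition lets us read off the region from these zeros.

**Lemma 3.3.** Let $K$ be even and $0<\omega_1\le\omega_2<\omega_3\le\omega_4<\dots\le\omega_K$. Suppose that, for $\omega>0$, $F(i\omega)$ is a positive function times $\prod_{j}(\omega^2-\omega_j^2)$. Suppose also that $\Theta'<0$ on $[\omega_1,\omega_K]$, and put $\theta_j\doteq\Theta(\omega_j)$.

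Then $L+\eta du^\top$ has an eigenvalue on the imaginary axis if and only if $1/\eta\in\{\theta_1,\dots,\theta_K\}$. It has exactly two eigenvalues with negative real part if $1/\eta\in\bigcup_j(\theta_{2j},\theta_{2j-1})$, and none otherwise.

*Proof.* The first claim was observed above. For $\theta>0$, let $\nu(\theta)$ count the roots of (1) in the open right half plane at $\eta=1/\theta$. Let $\nu_0(\theta)\in\{0,2\}$ be the claimed count. Both vanish for large $\theta$ and are locally constant away from the $\theta_j$. It suffices to show that $\nu-\nu_0$ is constant near each positive $\theta_j$.

At $\theta_j$ the only imaginary roots are $\pm i\omega_j$. Since $\Theta'(\omega_j)\neq0$, they are simple and $G$ is conformal near $i\omega_j$. By (2), $G$ maps the upward imaginary axis locally to a graph over the real axis, traversed from left to right. It therefore maps nearby points of the right half plane to points below this graph.

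For $\theta=\Theta(\omega)$ with $\omega$ near $\omega_j$, the point $-\theta$ lies below the graph exactly when $F(i\omega)<0$, that is, when $\nu_0(\theta)=2$. So this conjugate pair contributes $\nu_0(\theta)$ to $\nu(\theta)$. The other roots contribute a constant. ∎

We will design $F$ first and find the system afterwards. Let $F$ be any even real rational function that is finite on the imaginary axis and at infinity. Define
$$\mathcal G[F](z)\doteq \frac{F(0)}z+\Big(\text{sum of the principal parts of }\frac{2F(z)}z\text{ in the open left half plane}\Big).$$
Partial fractions give $\mathcal G[F](z)-\mathcal G[F](-z)=2F(z)/z$. Thus a system with $G=\mathcal G[F]$ has the prescribed $F$. Also, $z\mathcal G[F](z)\to F(\infty)$ as $z\to\infty$.

Call a system *regular* if its graph of positive rates is acyclic and the linear map $d\mapsto G$ is a bijection from $\mathbb R^n$ onto
$$\mathcal V(L)\doteq\{p/\chi:\ p\text{ a real polynomial},\ \deg p<n\}.$$
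Regular systems can be made irreducible without changing (1).

**Lemma 3.4.** Arbitrarily close to a regular system $(L,d,u)$ there is a system $(L',d',u')$ with the same $\chi$ and $G$, with all rates positive, and with $u'>0$. If $u=e$, we may take $u'=e$.

*Proof.* Rescale each nonzero row of $L$ so that its diagonal entry decreases by a small $\zeta>0$. Call the result $L''$, and set $L'\doteq L''+\zeta(I-ee^\top/n)$. Then $L'e=0$, and $L'$ acts as $L''+\zeta I$ on $\mathbb C^n/\operatorname{span}\{e\}$. Since $L$ and $L''$ are triangular in a suitable order, $L'$ has the same eigenvalues as $L$.

Take any $u'>0$ close to $u$. The map $d'\mapsto u'^\top\operatorname{adj}(zI+L')d'$ into polynomials of degree less than $n$ is invertible at $(L,u)$, hence nearby. So $\chi G$ has a preimage $d'$ close to $d$, and $d'>0$. ∎

## 4 Counterexamples

Our building block is a path $0\to1\to\dots\to p$ with exit rates $\lambda_0,\dots,\lambda_{p-1}>0$ and $\lambda_p=0$. For $l\le j$, the $(l,j)$ entry of $(zI+L)^{-1}$ is
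$$B_{l,j}(z)\doteq\frac{\lambda_l\cdots\lambda_{j-1}}{(z+\lambda_l)\cdots(z+\lambda_j)}.$$
The functions $B_{0,0},\dots,B_{0,p}$ vanish to distinct orders at infinity, so they form a basis of $\mathcal V(L)$.

We also need the following identity. For every $\ell\ge1$ there are $c_1>0$ and $c_2,\dots,c_\ell\ge0$, depending on $\ell$, such that
$$\mathcal G\big[(1-z^2)^{-\ell}\big]=\frac1z\sum_{j=1}^{\ell}\frac{c_j}{(1+z)^j}.\tag{4}$$
To see this, put $x=(1+z)^{-1}$ and $y=(1-z)^{-1}$, so that $xy=(x+y)/2$. Apply this relation to $x^\ell y^\ell$ until no mixed monomial remains. The result is $\frac12\sum_jc_j(x^j+y^j)$ with the stated signs, which gives (4).

We first treat the easier case in which the masses are free.

**Theorem 4.1 (Free Masses).** Let $U$ be an unbounded admissible set with $k$ intervals. There are an irreducible singular $M$-matrix $L$ of order $2k-1$ and vectors $d,u>0$ such that, for $\eta>0$, $L+\eta du^\top$ is positive stable exactly when $\eta\in U$. No smaller order is possible.

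*Proof.* An irreducible singular $M$-matrix is similar to a Laplacian through a positive diagonal matrix. So Lemma 3.2 gives minimality.

The case $k=1$ is trivial. Otherwise let $K\doteq2k-2$, and let $t_1\ge t_2>t_3\ge\dots\ge t_K$ be the reciprocals of $\eta_1^+,\eta_2^-,\eta_2^+,\dots,\eta_k^-$. Take the path with $p=K$, unit rates, and $u=e_0$. For $\tau>0$ and $\omega_1,\dots,\omega_K>0$, define $F$ and $d$ by
$$F(z)\doteq(1-z^2)^{-K}\prod_{j=1}^K\Big(1+\frac{\tau^2z^2}{\omega_j^2}\Big),\qquad G\doteq\mathcal G[F]=\sum_{j=0}^K d(j)B_{0,j}.$$
Then $d(0)=F(\infty)=\tau^{2K}/\prod_j\omega_j^2>0$. We have $z^{-1}(1+z)^{-j}=\sum_{l\ge j}B_{0,l}$, so (4) gives $d(j)\to c_1+\dots+c_j>0$ as $\tau\to0$, for $j\ge1$. Thus we have a regular system for small $\tau$.

Away from $z=0$, the function $\tau^{-2}G(z/\tau)$ extends smoothly to $\tau=0$, where it equals $c_1/z^2$. At $\tau=0$ the equations $\tau^{-2}\Theta(\omega_j/\tau)=t_j$ therefore read $c_1/\omega_j^2=t_j$. By the implicit function theorem, they remain solvable for small $\tau>0$. The derivative $\Theta'$ is negative on an interval containing all the $\omega_j/\tau$, so these points are ordered as Lemma 3.3 requires. That lemma gives the region $\tau^{-2}U$. Replace $d$ by $\tau^{-2}d$ and apply Lemma 3.4. ∎

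This construction is not available to differential TD. When $u=e$, (3) forces
$$F(0)\le nF(\infty),$$
whereas the ratio $F(0)/F(\infty)$ above is of order $\tau^{-2K}$. We need a design in which this ratio is less than linear in $K$. We also need a large effective mass at one state, and cannot afford separate states to supply it. The next lemma lets a state supply mass and contribute a pole at the same time.

**Lemma 4.2 (Cloning).** In a regular system, let state $0$ have exit rate $\lambda_0$ and mass greater than an integer $M\ge1$. Let $\lambda>\lambda_0$ not be an eigenvalue of $L$, and let $0<q\le\lambda-\lambda_0$. Let $\beta_0,\dots,\beta_{M-1}$ be real, put $\beta_M\doteq0$, and suppose that $d(0)+\beta_{j-1}-\beta_j>0$ for $1\le j\le M$.

Then we can add $M$ states, moving one unit of mass from state $0$ to each, so that the new system is regular and $G$ increases by
$$\sum_{j=0}^{M-1}\frac{\beta_jq^j}{(z+\lambda)^{j+1}}.\tag{5}$$

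*Proof.* Call the new states $1',\dots,M'$, and give each all the outgoing rates of state $0$. For $j<M$, add rate $q$ from $j'$ to $(j+1)'$. From each $j'$, add the rate to $0$ that brings its exit rate to $\lambda$. Set $d(j')\doteq d(0)+\beta_{j-1}-\beta_j$. The graph remains acyclic, with one absorbing state.

Let $x$ solve $x^\top(zI+L)=u^\top$ in the new system. The equations at the new states give
$$x(j')=\sum_{l=0}^{j-1}\frac{q^l}{(z+\lambda)^{l+1}}.$$
Adding the equations at $0,1',\dots,M'$ shows that $x(0)+\sum_jx(j')$, together with the other old coordinates, solves the old equations. So $G$ increases by $\sum_j(\beta_{j-1}-\beta_j)x(j')$, which telescopes to (5).

This computation is valid for all real $(d,\beta)$. Since $-\lambda$ is not a root of the old $\chi$, the map $(d,\beta)\mapsto G$ is injective. Hence the new system is regular. ∎

Our main technical step produces a zero of $F$ whose order is almost the number of states.

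**Lemma 4.3 (High-Order Contact).** Fix $\varepsilon\in(0,1/4)$. For all large $N$, there is a regular system with $2N+O(N^{1/2+2\varepsilon})$ states and the following properties.

1. State $0$ has mass two, and all other states have mass one.
2. $F(z)=(1+z^2)^K\phi(z)$, where $K\doteq2(N-\lceil N^{1/2+\varepsilon}\rceil)$ and $\phi$ is finite and positive on the imaginary axis.
3. $\Theta(1)>0$ and $\Theta'(1)<0$.

The proof is in Appendix A. It starts from a path of bounded length whose $F$ is small over a wide band of frequencies. Explicit rational multipliers turn this smallness into an exact zero of order $K$. They create about $K$ new poles, but the principal parts at those poles are so small that clones can supply them with $d>0$. The clones in turn provide the mass that the short path needs.

We now split this zero into $K$ zeros at prescribed positions.

**Theorem 4.4 (Every Region Occurs).** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For every admissible $U$ with $k$ intervals, there are
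$$n\le2k+C_\varepsilon k^{1/2+\varepsilon},$$
an $n\times n$ stochastic matrix $P_\pi$ with positive entries, and a probability vector $d_\mu>0$ such that $\Pi=U$. For positive $\eta\notin\overline U$, the matrix $A_\eta$ has exactly two eigenvalues with negative real part and none on the imaginary axis.

*Proof.* We may assume $\varepsilon<1/2$. Apply Lemma 4.3 with $\varepsilon/2$ and the least permitted $N$ for which $K\ge2k$. The resulting system has $2k+O(k^{1/2+\varepsilon})$ states. We will add one more state. Below, $F,\phi,\Theta$ refer to this initial system.

List the reciprocals of the finite numbers among $\eta_1^+,\eta_2^-,\eta_2^+,\dots,\eta_k^+$. Pad the list with strictly decreasing negative numbers to get $t_1\ge t_2>t_3\ge\dots\ge t_K$. For $\eta>0$,
$$\eta\notin U\iff 1/\eta\in\bigcup_j[t_{2j},t_{2j-1}].\tag{6}$$

*Deforming the system.* Take parameters $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$ near $(1,\dots,1)$, $\gamma$ near $\gamma_0\doteq\Theta(1)/F(\infty)>0$, and a small $\tau>0$. Define
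$$F_{\boldsymbol\omega}(z)\doteq\phi(z)\prod_{j=1}^K(z^2+\omega_j^2),\qquad
\hat F(z)\doteq F_{\boldsymbol\omega}(z)\,\frac{1-\gamma\tau z^2}{1-\tau^2z^2}.$$
The last factor is positive on the imaginary axis. Separating the pole at $-1/\tau$ gives
$$\hat G(z)\doteq\mathcal G[\hat F](z)=\tilde G(z)+\frac{(\gamma-\tau)F_{\boldsymbol\omega}(1/\tau)}{1+\tau z},\qquad \tilde G\in\mathcal V(L).$$
Both terms extend smoothly in the parameters across $\tau=0$. There they equal $\mathcal G[F_{\boldsymbol\omega}]$ and the constant $\gamma F_{\boldsymbol\omega}(\infty)$, respectively.

By regularity, $\tilde G$ is obtained by a small change of $d$, which keeps $d$ positive. Now apply Lemma 4.2 with
$$M=1,\qquad\lambda=1/\tau,\qquad\beta_0=(\gamma-\tau)F_{\boldsymbol\omega}(1/\tau)/\tau>0.$$
We obtain a regular system $(\hat L,\hat d,e)$ that realizes $\hat G$.

*Placing the endpoints.* Put $\hat\Theta(\omega)\doteq-\operatorname{Re}\hat G(i\omega)$, and consider the equations
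$$\hat\Theta(1)=0,\qquad \hat\Theta(\omega_j)-\hat\Theta(1)=\tau t_j\quad(1\le j\le K).$$
They hold at $\boldsymbol\omega=(1,\dots,1)$, $\gamma=\gamma_0$, $\tau=0$. At this point, the dependence of the function $\hat\Theta$ on the parameters cancels to first order in each difference $\hat\Theta(\omega_j)-\hat\Theta(1)$. So the last $K$ equations have derivative $\Theta'(1)I$ in $\boldsymbol\omega$ and derivative $0$ in $\gamma$. The first equation has derivative $-F(\infty)$ in $\gamma$. The Jacobian is invertible, and the implicit function theorem gives a solution for every small $\tau>0$.

For this solution, $\hat\Theta(\omega_j)=\tau t_j$. Also, $\hat\Theta'<0$ on a fixed neighborhood of $1$, so the $\omega_j$ are ordered as in Lemma 3.3. That lemma applies with $\theta_j=\tau t_j$.

*Normalizing.* As $\tau\to0$, we have $\tau\hat L(s,s)/\hat d(s)\to0$ at every old state. At the new state this ratio is at most $1/\beta_0$, which also tends to $0$ because $\tau\beta_0\to\Theta(1)>0$. Fix $\tau$ so that all these ratios are below $1$. Apply Lemma 3.4 to get $(L',d',e)$, keeping the inequalities strict. Set
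$$P_\pi\doteq I-\tau\operatorname{diag}(d')^{-1}L',\qquad d_\mu\doteq\frac{d'}{e^\top d'}.$$
Then $P_\pi$ is stochastic with positive entries, and
$$A_\eta=\frac{\tau}{e^\top d'}\Big(L'+\frac\eta\tau\,d'e^\top\Big).$$
Both claims now follow from Lemma 3.3 and (6). ∎

Combining Theorem 4.4 with Lemma 3.2 gives the extremal count.

**Corollary 4.5.** Among problems with at most $n$ states, the largest number of intervals of $\Pi$ lies between $n/2-O(n^{1/2+\varepsilon})$ and $(n+1)/2$, for every $\varepsilon>0$.

**Example 4.6.** A bounded number of states suffices for $\Pi=(0,\eta_*)$, with any prescribed $\eta_*>0$. So stability need not return at large $\eta$. A bounded number also suffices for $\Pi=(0,\infty)\setminus\{1\}$. Finally, take any grid of $g$ values of $\eta$ and label each one stable or unstable. At most $g/2+1$ intervals fit the labels, so some problem with $g+o(g)$ states produces exactly that outcome.

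## 5 Sample Paths

We now transfer Theorem 4.4 from the ODE to the algorithm, using a standard averaging argument (cf. Kushner and Yin, 2003).

Take the MDP with $n$ states and $n$ actions in which action $j$ leads to state $j$ and all rewards are $0$. Set $\pi(j|s)\doteq P_\pi(s,j)$ and $\mu(j|s)\doteq d_\mu(j)$, and draw $S_0$ from $d_\mu$. The average reward is $0$, and the differential value functions are the constant vectors.

**Corollary 5.1.** Let the deterministic rates $\alpha_t>0$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

1. If $\eta\in U$, then almost surely $\hat J_t\to0$ and $v_t$ converges to a constant vector.
2. Suppose that $\eta\notin\overline U$, and that $\alpha_t(1+\eta)\pi(j|s)/\mu(j|s)<1$ for all $t,s,j$. Then, for Lebesgue almost every $(v_0,\hat J_0)$, almost surely $\|v_t\|\to\infty$.

*Proof.* The quantity $\hat J_t-\eta e^\top v_t$ is constant in $t$. Choose $c$ with $\hat J_0=\eta e^\top(v_0-ce)$, and put $x_t\doteq v_t-ce$. Then $\hat J_t=\eta e^\top x_t$ and
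$$x_{t+1}=(I-\alpha_tX_t)x_t,\qquad X_t\doteq\rho_te_{S_t}(e_{S_t}-e_{S_{t+1}}+\eta e)^\top,\qquad \mathbb E X_t=A_\eta.$$
The states are i.i.d. Hence the bounded matrices $X_t$ with even index are independent, and so are those with odd index. It follows that $Z_t\doteq\sum_{j\ge t}\alpha_j(X_j-A_\eta)$ exists and tends to $0$ almost surely. Fix such a sample path and put $y_t\doteq(I-Z_t)x_t$. Then
$$y_{t+1}=y_t-\alpha_t(A_\eta-Z_{t+1}X_t)x_t=y_t-\alpha_t\big(A_\eta+o(1)\big)y_t.$$

In both cases $A_\eta$ has no imaginary eigenvalue. Applying Lyapunov's theorem on its stable and unstable subspaces gives a symmetric $Q$ with $QA_\eta+A_\eta^\top Q$ positive definite. The form $V(y)\doteq y^\top Qy$ is positive definite in case 1 and takes negative values in case 2. There are $c'>0$ and $T$, independent of $x_0$, such that for $t\ge T$ we have $\|Z_t\|\le1/2$ and
$$V(y_{t+1})\le V(y_t)-c'\alpha_t\|y_t\|^2.$$
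In case 1 this gives $y_t\to0$.

In case 2 it gives $V(y_t)\to-\infty$ unless $\sum\alpha_t\|y_t\|^2<\infty$. The vectors $x_0$ with a finite sum form a linear subspace. The condition on $\alpha_t$ makes each rank-one update $I-\alpha_tX_t$ invertible, so some $x_0$ has $V(y_T)<0$. For that $x_0$, $\|y_t\|$ stays bounded away from $0$ and the sum is infinite. The subspace is therefore proper, and Fubini's theorem finishes the proof. ∎

We make no claim about sample paths at the finitely many endpoints of $U$.

## 6 Related Work

The nearest work is Antrobius and Zhang (2026). Theorem 4.4 is the converse of their theorem on the form of $\Pi$. Their function $g(z)$ is our $-G(-z)$. After rescaling, their example has
$$F(i\omega)=\frac{(\omega^2-6)(\omega^2-12)}{\omega^4+3\omega^2+9},\qquad\Theta(\omega)=\frac{63}{\omega^4+3\omega^2+9},$$
so it is an instance of Lemma 3.3 with $K=2$. We borrow two devices from it: many similar states can imitate one heavy state, and a slowed-down Laplacian defines a transition matrix. In their example, 23 identical states act as one, and 22 eigenvalues do not move with $\eta$. Reaching the constant $2$ in Theorem 4.4 requires almost every state to contribute a pole, which is the purpose of Lemmas 4.2 and 4.3. We know of no earlier example for differential TD with more than two intervals.

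Bierkens and Ran (2014) conjectured that large nonnegative rank-one perturbations of singular $M$-matrices are positive stable, under nondegeneracy conditions. Anehila and Ran (2022) refuted this. Our results identify every pattern that can occur along such a perturbation in the irreducible positive case, even when one of the two vectors is $e$.

In control theory, Bu et al. (2019) prove that a single-input single-output plant of order $n$ has at most $\lceil n/2\rceil$ intervals of stabilizing gains. They support tightness by examples. Barkai and Shames (2026) prescribe imaginary-axis crossings to construct a plant with two chosen intervals. Neither work imposes sign constraints or equal masses.

Realizing a rational function by a Markov chain is the subject of phase-type theory and positive realization theory (O'Cinneide, 1990; Benvenuti and Farina, 2004). There the masses are free, and the number of states can greatly exceed the degree. Several of our tools are classical. Path representations go back to Cox (1955), and the eigenvalue shift in Lemma 3.4 to Brauer (1952). In Appendix A, truncating a power series to obtain a flat response is familiar from filter design (Herrmann, 1971). The polynomial $H$ is a standard probability amplifier (cf. Valiant, 1984).

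## 7 Conclusion

The stability regions of differential TD with a global clock are exactly the admissible sets, and each interval costs asymptotically two states. Any stronger description of $\Pi$ must therefore use more information about the policies, as the on-policy and doubly stochastic conditions of Blaser et al. (2026) do.

Our examples are extremal, and we do not claim that they are typical. The constant $C_\varepsilon$ is large, and the unstable modes may grow very slowly. The true size of $n(U)-2k$ also remains open. For unbounded $U$, Theorem 4.1 shows that any excess over $2k-1$ states is caused by the all-one vector alone.

## Appendix A: Proof of Lemma 4.3

Throughout, $N$ is large and implied constants depend only on $\varepsilon$. Set
$$m\doteq\lceil N^{1/2+\varepsilon}\rceil,\quad r\doteq N/m,\quad h\doteq N^{\varepsilon/4},\quad \sigma\doteq rh,\quad \Lambda\doteq rh^2,$$
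$$b\doteq\lceil\log_2N\rceil,\quad a\doteq b^3,\quad \ell\doteq\lceil16/\varepsilon\rceil.$$
Then $r\to\infty$, $\Lambda^2\le N^{1-\varepsilon}$, and $h^{-\ell}\le N^{-4}$. Every fixed power of $a$ is $o(h)$. A constant $\kappa\in(0,1]$, depending only on $\ell$, is chosen in A.4.

### A.1 The function $F$

Define
$$f_-(z)\doteq(1-\Lambda^2z^2)^{-\ell},\qquad f_+(z)\doteq\kappa\Lambda^{-2}(1-\Lambda^2/z^2)^{-\ell}.$$
With $Y(z)\doteq(1-z^2)^{-a}$ and $H(t)\doteq(1-(1-t)^b)^m$, define the cutoffs
$$\Psi_-(z)\doteq H\big(Y(\sigma z)\big),\qquad\Psi_+(z)\doteq H\big(1-Y(z/\sigma)\big).$$
Let $T_N$ be the Chebyshev polynomial of the first kind, and put
$$E(w)\doteq\frac{T_N(\cosh(1/r)+3w)}{\cosh m}.$$
Then $E(0)=1$. The $N$ zeros $w_j$ of $E$ are simple and lie in $[-3/4,-1/(6r^2)]$. Thus $E(w)=\prod_j(1+w/|w_j|)$ has positive coefficients. Let $E_m$ consist of its terms of degree at most $m$, and define
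$$w(z)\doteq\frac{-4z^2}{(1+z^2)^2},\qquad \Phi(z)\doteq\frac{E_m(w(z))}{E(w(z))},\qquad
F\doteq\Phi\cdot(f_-\Psi_-+f_+\Psi_+).$$
This $F$ is real, even, rational and finite at infinity, and $F(0)=1$.

On the imaginary axis, $f_-\Psi_->0$ and $f_+\Psi_+\ge0$. There we also have $w(z)\ge0$, apart from double poles at $\pm i$. So $\Phi$ is positive on the axis, apart from zeros of order exactly $2(N-m)=K$ at $\pm i$. This proves property 2.

As $z$ runs over $[0,1]$, $w(z)$ decreases from $0$ to $-1$. Also $w(z)=w(-z)=w(1/z)$. So each equation $w(z)=w_j$ has four distinct real solutions, two of them negative. The possible poles of $F$ in the left half plane are therefore:

- $2N$ *inner* poles, where $w(z)=w_j$, each of order at most one;
- two *cutoff* poles $-\sigma^{\pm1}$, each of order at most $abm$;
- two *outer* poles $-\Lambda^{\pm1}$, each of order at most $\ell$.

### A.2 Bounds on the factors

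**The factor $\Phi$.** Differentiating $T_N(\cosh x)=\cosh Nx$ and $T_N(\cos x)=\cos Nx$ gives
$$E'(0)=\frac{3N\tanh m}{\sinh(1/r)}\le3mr^2,\qquad |E'(w_j)|\ge\frac{3N}{\cosh m}\ge\exp(-m).\tag{7}$$
In particular $E(w)\le\exp(3mr^2w)$ for $w\ge0$. Let $\bar w\doteq1/(100r^2)$. For $|w|\le\bar w$,
$$|E(w)-E_m(w)|\le100^{-m}E(100\bar w)\le100^{-m}\exp(3m),$$
$$|E(w)|\ge\prod_j(1-\bar w/|w_j|)\ge\exp(-0.06m).$$
For $|z|\le1/2$ we have $|w(z)|\le8|z|^2$. Using $w(z)=w(1/z)$, we conclude that
$$|\Phi(z)-1|\le2^{-m}\qquad\text{if } |z|\le\frac1{30r}\text{ or }|z|\ge30r.\tag{8}$$
All inner poles lie strictly between these two radii. For $|w|\ge\bar w$, positivity of the coefficients gives
$$|E_m(w)|\le(|w|/\bar w)^mE(\bar w)\le(200r^2|w|)^m.\tag{9}$$

**The cutoffs near their own poles.** We claim that
$$|H(Y(z))|\le3\quad\text{and}\quad|H(1-Y(z))|\le3\qquad\text{if }|z+1|=1-a^{-2}.\tag{10}$$

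First let $|z+1|=1$. Then $|z|\le2$ and $\operatorname{Re}z=-|z|^2/2$, so
$$|1-z^2|^2=1+2|z|^2\ge\exp(|z|^2/2),\qquad|\operatorname{Im}z^2|\le|z|^3.$$
Hence $\arg(1-z^2)=O(|z|^3)$, $|Y(z)|\le1$, and
$$\big|Y(z)-|Y(z)|\big|=O\big(a|z|^3\exp(-a|z|^2/4)\big)=O(a^{-1/2}).$$
Moving $z$ by $a^{-2}$ multiplies $Y(z)$ by $1+O(1/a)$. Since $a^{-1/2}=o(1/b)$, both $Y$ and $1-Y$ lie within $1/(4b)$ of $[0,1]$ on the circle in (10).

Now let $v$ be any point within $1/(4b)$ of $[0,1]$. If $|v|\le1/2$, then $|1-v^b|\le1+1/N$. Otherwise $|\arg v^b|\le\pi/4$ and $|v^b|\le\exp(1/4)<\sqrt2$, so $|1-v^b|\le1$. In both cases $|H(1-v)|\le(1+1/N)^m\le3$. This proves (10).

**The cutoffs near the outer poles.** If $|z|\le2/\Lambda$, then $|1-Y(\sigma z)|=O(a/h^2)$, which is at most $1/h$. If $|z|\ge\Lambda/2$, then $|Y(z/\sigma)|\le1/h$. The corresponding cutoff is thus within $2mh^{-b}$ of $1$. Together with (8), this gives
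$$\Phi\Psi_-=1+O(N^{-4})\ \text{ for }|z|\le2/\Lambda,\qquad
\Phi\Psi_+=1+O(N^{-4})\ \text{ for }|z|\ge\Lambda/2.\tag{11}$$

### A.3 The inner and cutoff poles have small principal parts

We show that at each of these poles, the principal part of $2F(z)/z$ has the form (5) with
$$\beta_j=O(N^{-3}).\tag{12}$$

**Inner poles.** Let $z$ be one. It is real, with $1/(30r)<|z|<30r$. Hence $|f_\pm(z)|\le1$ and
$$|Y(\sigma z)|\le\frac2{\sigma^2z^2},\qquad|1-Y(z/\sigma)|\le\frac{2az^2}{\sigma^2},\qquad|w(z)|\le4\min(z^2,z^{-2}).$$
The first two bounds are $O(a/h^2)$, and $|H(t)|\le(2b|t|)^m$ for $|t|\le1/b$. So (9) yields
$$|\Psi_\pm(z)E_m(w(z))|\le(3200\,ab/h^2)^m\le h^{-m}.$$
Moreover, $|zw'(z)|=2|w|\sqrt{1+w}\ge1/(6r^2)$. By (7), the residue of $2F(z)/z$ has modulus at most $24r^2\exp(m)h^{-m}$. This proves (12), with $M=1$.

**Cutoff poles.** Let $\lambda=\sigma^{\pm1}$, $q=(1-a^{-2})\lambda$ and $M=abm$. Only the term $\Phi f_\pm\Psi_\pm$ with the matching sign is singular at $-\lambda$.

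On the disc $|z+\lambda|\le q$ we have $a^{-2}\lambda\le|z|\le2\lambda$. So the disc contains no other pole, and $|\Phi|\le2$ on it by (8). For the minus sign $|\Lambda z|\ge h/a^2$, and for the plus sign $\Lambda/|z|\ge h/2$. In either case $|f_\pm|\le h^{-\ell}$. Cauchy's formula and (10) give
$$|\beta_j|=\bigg|\frac1{2\pi i}\oint_{|z+\lambda|=q}\frac{2\Phi f_\pm\Psi_\pm}{z}\Big(\frac{z+\lambda}q\Big)^j dz\bigg|\le12a^2h^{-\ell}.$$
This proves (12) again. Note also that $q\le\lambda-1/\Lambda$.

### A.4 Realizing the remaining poles on a short path

Let $G_c$ be the part of $\mathcal G[F]$ with poles at $0$, $-1/\Lambda$ and $-\Lambda$. Then
$$G_c=G_-+G_++\Delta,\qquad G_\pm\doteq\mathcal G[f_\pm].$$
Here $\Delta$ is the sum, over both signs, of the principal part of $2f_\pm(\Phi\Psi_\pm-1)/z$ at $-\Lambda^{\pm1}$. By (4),
$$G_-(z)=\frac1z\sum_{l=1}^\ell \frac{c_l}{(1+\Lambda z)^{l}}.\tag{13}$$

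Take the path $0\to\dots\to2\ell$ with exit rates
$$\lambda_0=1/\Lambda,\qquad\lambda_1=\dots=\lambda_\ell=\Lambda,\qquad\lambda_{\ell+1}=\dots=\lambda_{2\ell-1}=1/\Lambda,\qquad\lambda_{2\ell}=0.$$
Its space $\mathcal V(L)$ contains $G_\pm$ and $\Delta$. Put $Q_j(z)\doteq\prod_{l<j}(1+z/\lambda_l)$. For $g\in\mathcal V(L)$, let $[g]_j$ be the sum of the residues of $Q_jg$ at its finite poles.

The product $Q_jB_{0,l}$ is a polynomial for $j>l$, equals $1/(z+\lambda_l)$ for $j=l$, and is $O(z^{-2})$ at infinity for $j<l$. So the numbers $[g]_j$ are the coordinates of $g$ in the basis $(B_{0,j})$. In particular $[g]_0=\lim_{z\to\infty}zg(z)$.

Let $\Gamma_\pm$ be the circle with center $-\Lambda^{\pm1}$ and radius $\Lambda^{\pm1}/2$. We have $Q_j=O(1)$ for $|z|\le2/\Lambda$. For $j\le\ell$, we have $Q_j=O(\Lambda^2)$ on $\Gamma_+$. For $j>\ell$, the product $Q_jg$ has no pole at $-\Lambda$. Contour integration now gives four estimates.

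- Each $B_{l,l'}$ is $O(\Lambda)$ on $|z|=2/\Lambda$ and $O(1/\Lambda)$ on $\Gamma_+$. So $[B_{l,l'}]_j=O(\Lambda^2)$.
- We have $f_-=O(1)$ on $\Gamma_-$ and $f_+=O(\kappa\Lambda^{-2})$ on $\Gamma_+$. So (11) gives $[\Delta]_j=O(N^{-4})$.
- Similarly, $|[G_+]_j|\le C\kappa$, with $C$ depending only on $\ell$. Also $[G_+]_0=f_+(\infty)=\kappa\Lambda^{-2}$.
- For $j\ge1$, we have $Q_j=(1+\Lambda z)^{j^*}(1+O(\Lambda^{-2}))$ on $|z|=2/\Lambda$, where $j^*\doteq\max(1,j-\ell)$. So (13) gives $[G_-]_j=c_1+\dots+c_{j^*}+O(\Lambda^{-2})$. Also $[G_-]_0=0$.

Fix $\kappa$ with $C\kappa\le c_1/2$. Then all the $[G_c]_j$ are bounded, and
$$[G_c]_0=\kappa\Lambda^{-2}+O(N^{-4}),\qquad [G_c]_j\ge c_1/3\quad(j\ge1).$$

Give state $0$ the mass $W\doteq2N+2abm+2$, so that $2N\le W\le3N$. Give the other states mass one. The path realizes $G_c$ exactly when
$$\sum_{j=0}^{2\ell}d(j)\Big(WB_{0,j}+\sum_{l=1}^jB_{l,j}\Big)=G_c.$$
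In coordinates, this is a linear system of fixed dimension for $Wd$, with matrix $I+O(\Lambda^2/W)=I+o(1)$. It is invertible, and $Wd(j)=[G_c]_j+o(1)$. So for $j\ge1$, $d(j)$ is positive and $O(1/N)$. The zeroth equation reads $Wd(0)+\sum_{j\ge1}d(j)=[G_c]_0$. Therefore
$$Wd(0)\ge\kappa N^{\varepsilon-1}-O(1/N)\ge\frac1N,\qquad\text{so}\qquad d(0)\ge\frac1{3N^2}.\tag{14}$$
We have a regular system that realizes $G_c$.

### A.5 Adding the clones

Apply Lemma 4.2 at state $0$, once for each inner pole and once for each cutoff pole. These poles are distinct from each other and from the outer poles, and their moduli exceed $\lambda_0=1/\Lambda$. The positivity condition of the lemma holds by (12) and (14).

The resulting system is regular and has $G=\mathcal G[F]$. Its number of states is
$$2\ell+1+2N+2abm=2N+O(N^{1/2+2\varepsilon}).$$
State $0$ retains mass two, which proves property 1.

Finally, let $|z-i|\le1/2$. By (13), $G_-(z)=c_1/(\Lambda z^2)+O(\Lambda^{-2})$. Cauchy's formula on $\Gamma_\pm$ gives $G_+(z)=O(\Lambda^{-3})$ and $\Delta(z)=O(N^{-4})$. In every term of (5) we have $|z+\lambda|\ge1/2$, and at the cutoff poles also $|z+\lambda|\ge q$. There are $O(N)$ such terms, so by (12) their sum is $O(N^{-2})$.

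Thus $\Lambda G(z)\to c_1/z^2$ uniformly on this disc, and the derivatives converge at $i$. It follows that $\Lambda\Theta(1)\to c_1>0$ and $\Lambda\Theta'(1)\to-2c_1<0$. This proves property 3. ∎
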